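# MESH-INDEPENDENT ITERATION BOUNDS FOR AN INEXACT NEWTON METHOD IN ELECTROMYOGRAPHY

Claude

*Autonomous unpublished manuscript*

**Abstract.** A motor unit in a muscle can be located by fitting a curve to potentials recorded on the skin. Sproll and Schiela minimize the resulting augmented Lagrangian by a Newton line-search with adaptive quadrature and show that its derivative tends to zero. We keep their algorithm and accuracy conditions and assume that the curves stay in a compact part of the muscle. We prove that the derivative has norm $\geq\varepsilon$ at no more than $C\varepsilon^{-1}|\log\varepsilon|^{d-1}$ iterates if the impulse responses are analytic, and at no more than $C\varepsilon^{-1-(d-1)/p}$ iterates if they are of class $C^{p+1}$, $p\ge2$. The constants $C$ and $d$ do not depend on the discretization of the curve. They are uniform for bounded data, starting curves, multipliers, and penalty parameters, and no nondegeneracy is assumed. In the abstract class of functionals to which our proof applies, the first bound is optimal, and so is the second for $p\geq d$.

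**Key words.** inexact function evaluations, mesh independence, worst-case complexity, electromyography

**AMS subject classifications.** 49M15, 49M41, 65K10, 90C60

## 1. Introduction.

Surface electromyography records the electric potentials that active muscle fibers generate on the skin. Sproll and Schiela [18] model the responsible motor unit as a curve and recover it from a constrained least-squares problem in $H^2$. In [19], they solve the augmented Lagrangian subproblems by a Newton line-search whose integrals are evaluated adaptively. Their main result [19, Theorem 3.3], which builds on Carter [7], states that the derivatives at the iterates tend to zero. We ask how many steps this takes, and whether the answer is stable under refinement of the curve.

The usual telescoping argument gives $O(\varepsilon^{-2})$ steps for the tolerance $\varepsilon$; see [5] for a survey that covers inexact evaluations. This order is sharp in general [8], although it can be refined to $o(\varepsilon^{-2})$ for a fixed function [10]. Cubic regularization needs $O(\varepsilon^{-3/2})$ steps [15], also with inexact evaluations [4], which is the optimal dimension-free order for second-order methods [6]. Special algorithms are faster in very low dimension [11].

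Better bounds for descent methods are known under additional structure. A Łojasiewicz inequality yields iterates of finite length, and hence $O(\varepsilon^{-1})$ steps or fewer, cf., e.g., [1, 13, 16]. Such an inequality can fail for $C^\infty$ functions. For analytic functions, its constants belong to one fixed problem and need not survive discretization. Global linear rates, as in [3], assume a Polyak–Łojasiewicz condition. The classical mesh-independence principle [2] is local and needs an invertible Hessian.

Theorem 3.5 below gives global, mesh-independent bounds for the unchanged algorithm, with no assumption on the stationary points. The order is $\varepsilon^{-1}$ up to logarithms for analytic impulse responses, and $\varepsilon^{-s}$ for every $s>1$ for $C^\infty$ ones. The idea is that iterates with derivatives of comparable size have well-separated function values, while the set of nearly critical values is very small.

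We estimate this set by Yomdin's method of polynomial approximation [23, 24], which Tadić and Doucet [21] used to study biased gradient methods. The sharp dependence on the degree comes from the valley-line argument of D'Acunto and Kurdyka [9]. The passage to finite dimension is a Lyapunov–Schmidt reduction, as in Simon [17]. To our knowledge, the resulting iteration bounds, their uniformity over all Galerkin spaces, and the matching lower bounds are new.

Section 2 establishes the structure of the problem, and Section 3 proves the main theorem. Section 4 treats a faster Hessian modification. Section 5 contains the lower bounds.

## 2. The Identification Problem.

We first recall the model from [18, 19] and then isolate the properties on which our analysis rests.

**2.1. Mathematical Setting.** Let $\Omega_M\subset\mathbb R^3$ be the open muscle domain and $X=H^2(-1,1,\mathbb R^3)$, with norm $\|\cdot\|$. The vector $\omega$ collects the impulse response functions of the electrodes. For a curve $u\in X$, the misfit between simulation and measurement is $\mathcal M(\omega\circ u)-\hat y$. The operator $\mathcal M$ integrates against the moving and stationary charges, and it is linear and bounded from continuous functions on $[-1,1]$ to $L^2$ functions of time. The term $\hat y$ contains everything that is independent of $u$.

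With the speed constraint $G(u)=|\dot u|^2-\nu^2$, weights $\alpha_1,\alpha_2>0$, and $\xi=(\lambda,\mu)$, the augmented Lagrangian reads

$$
\begin{aligned}
\mathcal L(u,\xi)={}&\tfrac12\|\mathcal M(\omega\circ u)-\hat y\|_{L^2}^2+\tfrac{\alpha_1}2\|u-u_{ref}\|_{L^2}^2+\tfrac{\alpha_2}2\|\ddot u\|_{L^2}^2\\
&+\langle\lambda,G(u)\rangle_{H^1}+\tfrac\mu2\|G(u)\|_{H^1}^2 .
\end{aligned}\tag{2.1}
$$

We have $\omega\in C^\infty(\Omega_M)$ by [18, Lemma 2.2]. If the conductivity is constant or analytic in the muscle, then $\omega$ is analytic there by elliptic regularity. We treat both the analytic case and the case $\omega\in C^{p+1}(\Omega_M)$ with an integer $p\geq2$.

Throughout, we fix a compact set $K\subset\Omega_M$ and a number $R_0$. The starting curve $u_0$ lies in $K$, and

$$
\mu\geq1,\qquad \|u_0\|+\|\lambda\|_{H^1}+\mu+\|\hat y\|_{L^2}+\|u_{ref}\|_{L^2}\leq R_0. \tag{2.2}
$$

**2.2. Structure of the Augmented Lagrangian.** Let $S$ be a closed subset of the ball $\|u\|\leq R$ in a real Hilbert space, and let $f$ be defined for $\|u\|<R+1$. We consider the following properties.

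- **(S1)** $f$ and its derivatives up to order $p\ge2$ are bounded by $M$ and Lipschitz continuous with constant $M$.
- **(S2)** There are $\kappa>0$ and a linear map $B$ into $\mathbb R^D$ with $\|B\|\leq M$ such that $f''(u)(v,v)\geq\kappa\|v\|^2-|Bv|^2$ for all $v$ and all $\|u\|\leq R$.
- **(S3)** There is $r_1>0$ such that, for $u\in S$ with $\|\nabla f(u)\|\leq r_1$, the spectral subspace of $\nabla^2f(u)$ for $(-\kappa,\kappa)$ has dimension at most $d$.
- **(S4)** (Analytic case only.) There is $\rho\in(0,1)$ such that, around each point of $S$, $f$ extends holomorphically to the complex ball of radius $\rho$, with $|f|\leq M$.

To obtain a functional on all of $X$, we multiply $\omega$ by a fixed cut-off function in $C_c^\infty(\Omega_M)$ that equals one near $K$. This does not change $\mathcal L$ near any curve in $K$.

**LEMMA 2.1.** *There is $R$ such that every curve $u$ in $K$ with $\mathcal L(u,\xi)\leq\mathcal L(u_0,\xi)$ belongs to*

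$$S:=\{u\in X:\|u\|\leq R,\ u([-1,1])\subset K\}.$$

*The functional $f=\mathcal L(\cdot,\xi)$ satisfies (S1) and (S2), and also (S4) if $\omega$ is analytic. All constants are uniform under (2.2), and $D$ does not depend on $p$.*

*Proof.* The last two terms of (2.1) sum to at least $-\|\lambda\|_{H^1}^2/2$. Hence $f(u)\geq c\|u\|^2-C$, while $f(u_0)\leq C$. This yields $R$.

The map $u\mapsto\omega\circ u$ has bounded derivatives up to order $p+1$ between spaces of continuous functions. Since $H^1(-1,1)$ is an algebra, $G:X\to H^1$ is a continuous quadratic polynomial. This proves (S1). An analytic $\omega$ has a bounded holomorphic extension to a complex neighborhood of $K$. Extending the scalar products bilinearly and using $X\hookrightarrow C^0$, we obtain (S4).

The second derivative of the first term of (2.1) is bounded by $C\|v\|_{C^0}^2$. That of the last two terms equals

$$\mu\|G'(u)v\|_{H^1}^2+2\langle\lambda+\mu G(u),|\dot v|^2\rangle_{H^1},$$

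and $\||\dot v|^2\|_{H^1}\leq C\|v\|_{C^1}\|v\|$. Thus, for some $\kappa>0$ determined by $\alpha_1,\alpha_2$,

$$f''(u)(v,v)\geq3\kappa\|v\|^2-C\|v\|_{C^1}\|v\|\geq2\kappa\|v\|^2-C'\|v\|_{C^1}^2 .$$

Let $\Pi_D$ project onto the first $D$ vectors of an orthonormal basis of $X$. Since $X\hookrightarrow C^1$ is compact, the norm of $I-\Pi_D:X\to C^1$ tends to zero. For large $D$ we therefore have $C'\|v\|_{C^1}^2\leq\kappa\|v\|^2+C''\|\Pi_Dv\|^2$, which gives (S2). ∎

These properties are inherited by Galerkin discretizations.

**LEMMA 2.2.** *Let $(f,S)$ satisfy (S1) and (S2).*

*(i) For every closed subspace $V$, the pair $(f|_V,S\cap V)$ satisfies (S1) and (S2) with the same constants, and (S3) with $d=D$ and $r_1=1$. Property (S4) is inherited as well.*

*(ii) Let $V_j$ be closed subspaces whose orthogonal projections $\Pi_j$ converge strongly to the identity. Let $d_0$ be the largest dimension of $\ker\nabla^2f(u)$ over all stationary points $u\in S$, with $d_0=0$ if there are none. Then there are $\kappa,r_1>0$ such that $(f|_{V_j},S\cap V_j)$ satisfies (S3) with $d=d_0$ for all large $j$.*

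*Proof.* By (S2), the spectral subspace in (S3) meets $\ker B$ only in zero. The rest of (i) is immediate. Integrating (S2) along a segment gives

$$\kappa\|u-w\|^2\leq(f'(u)-f'(w))(u-w)+|B(u-w)|^2,\qquad\|u\|,\|w\|\leq R. \tag{2.3}$$

Suppose that (ii) fails. Along a subsequence, there are then $u_j\in S\cap V_j$ and orthonormal vectors $e_j^0,\dots,e_j^{d_0}\in V_j$ such that $f'(u_j)$ and $f''(u_j)(e_j^i,\cdot)$ tend to zero in the norm of $V_j^*$. We may assume $u_j\rightharpoonup u$ and $e_j^i\rightharpoonup e^i$.

Apply (2.3) to $u_j$ and $\Pi_ju$. Their difference lies in $V_j$ and tends weakly to zero, and $f'(\Pi_ju)$ converges in norm. Hence the right-hand side tends to zero, so $u_j\to u\in S$. In the same way, (S2) at $u_j$ with $v=e_j^i-\Pi_je^i$ gives $e_j^i\to e^i$.

Testing with $\Pi_jv$ for arbitrary $v$ shows $f'(u)=0$ and $f''(u)(e^i,\cdot)=0$. The kernel thus contains $d_0+1$ orthonormal vectors, a contradiction. ∎

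## 3. Algorithmic Framework.

We restate the inner iteration of [19], estimate the set of nearly critical values, and combine the two.

**3.1. Newton Line-Search with Adaptive Quadrature.** Let $V\subset X$ be a closed subspace containing $u_0$. The choice $V=X$ gives [19, Algorithm 2], and a space of cubic Hermite elements gives its discretization. We suppress the fixed argument $\xi$ and mark inexact quantities by the rule $Q$ used to compute them.

Given a modified Hessian $H_k=\mathcal L_Q''(u_k)+\Lambda_k\langle\cdot,\cdot\rangle$, the direction $\delta u_k\in V$ solves

$$H_k(\delta u_k,v)=-\mathcal L_Q'(u_k)v\qquad\forall v\in V. \tag{3.1}$$

Let $\delta v_k\in V$ solve the same equation with $\mathcal L'$ in place of $\mathcal L_Q'$. For fixed $\eta\in(0,1)$, the factor $\beta_k$ is the first $\beta\in\{1,\frac12,\frac14,\dots\}$ with

$$\mathcal L_{Q_\beta}(u_k+\beta\delta u_k)\leq\mathcal L_{Q_\beta}(u_k)+\eta\beta\,\mathcal L_{Q_\beta}'(u_k)\delta u_k, \tag{3.2}$$

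and $u_{k+1}=u_k+\beta_k\delta u_k$. The rules may change with $k$ and $\beta$.

We impose the hypotheses of [19, Lemma 3.2 and Theorem 3.3], with fixed $\gamma,\Gamma,\Theta,\sigma,L>0$ and $\varsigma\in(0,1)$.

- **(A1)** $\|H_k\|\leq\Gamma$ and $\mathcal L_Q'(u_k)\delta u_k\leq-\gamma\|\delta u_k\|^2$.
- **(A2)** $\|\delta v_k\|\leq\Theta\|\delta u_k\|$.
- **(A3)** Each rule in the line search satisfies $\mathcal L_{Q_\beta}'(u_k)\delta u_k\leq\sigma\mathcal L_Q'(u_k)\delta u_k$ and, for $0\le t\le\beta$,
$$|[\mathcal L_{Q_\beta}'(u_k+t\delta u_k)-\mathcal L_{Q_\beta}'(u_k)]\delta u_k|\leq tL\|\delta u_k\|^2.$$
- **(A4)** The decrease of $\mathcal L$ from $u_k$ to $u_{k+1}$ differs from that of $\mathcal L_{Q_{\beta_k}}$ by at most $\varsigma$ times the latter.

A *run* is a finite or infinite sequence generated under these conditions. We write $g_k:=\|\mathcal L'(u_k)\|_{V^*}$. The next estimate is contained in the proofs of [19].

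**LEMMA 3.1.** *Put $a_0=(1-\varsigma)\eta\sigma\gamma\min\{1,(1-\eta)\sigma\gamma/L\}$. Every run satisfies*

$$\mathcal L(u_k)-\mathcal L(u_{k+1})\geq a_0\|\delta u_k\|^2,\qquad g_k\leq\Gamma\Theta\|\delta u_k\|. \tag{3.3}$$

*Proof.* By (A1) and (A3), the slope $\mathcal L_{Q_\beta}'(u_k)\delta u_k$ is at most $-\sigma\gamma\|\delta u_k\|^2$, and the linearization error is at most $L\beta^2\|\delta u_k\|^2/2$. Thus (3.2) holds for $\beta\leq2(1-\eta)\sigma\gamma/L$, so $\beta_k\geq\min\{1,(1-\eta)\sigma\gamma/L\}$. Now (3.2) and (A4) give the first inequality. The second follows from $g_k\leq\Gamma\|\delta v_k\|$ and (A2). ∎

**3.2. Nearly Critical Values.** We begin with polynomials. The following lemma is a version of the quantitative Sard estimates of [23, 9]. We include a proof because the power of the degree matters.

**LEMMA 3.2.** *Let $P$ be a polynomial of degree at most $n\geq1$ on $\mathbb R^m$, $m\geq1$, and let $r>0$. Let $Z$ be the set of points in a closed ball of radius $h$ at which $|\nabla P|\leq r$. Then $P(Z)$ is a union of at most $(3n)^m$ intervals of total length at most $18m^2(3n)^{m-1}hr$.*

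*Proof.* By scaling, we may take the unit ball. The set $Z$ is defined by two non-strict polynomial inequalities whose degrees sum to at most $2n$. By [14, Theorem 3], such a set has at most $(n+1)(2n+1)^{m-1}\leq(3n)^m$ connected components. Each is mapped onto an interval, so it remains to bound the measure of $P(Z)$.

By Sard's theorem, the map

$$\Psi(x,\zeta)=x+r^{-2}\nabla^2P(x)\nabla P(x)-\zeta\nabla P(x),\qquad(x,\zeta)\in\mathbb R^{m+1},$$

has a regular value $c$ with $|c|\leq1$. Put $W(x)=r^{-2}|\nabla P(x)|^2+|x-c|^2$. Then

$$\mathcal C=\{(x,\zeta):\Psi(x,\zeta)=c,\ \nabla P(x)\neq0,\ W(x)<9\}$$

is a smooth curve, possibly disconnected. Let $t\in P(Z)$ be a regular value of $P$. The function $W$ attains its minimum on $\{P=t\}$, and this minimum is at most $5$. The Lagrange condition at a minimizer is $\Psi=c$. Hence $P$ takes almost every value of $P(Z)$ on $\mathcal C$, and

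$$|P(Z)|\leq\int_{\mathcal C}|dP|\leq3r\sum_{l=1}^m\int_{\mathcal C}|dx_l|=3r\sum_{l=1}^m\int_{c_l-3}^{c_l+3}\#(\mathcal C\cap\{x_l=s\})\,ds. \tag{3.4}$$

Almost every $s$ is a regular value of $x_l$ on $\mathcal C$. The points counted are then nondegenerate solutions of $\Psi=c$, $x_l=s$. Write $\Psi-c=w(x)-\zeta\nabla P(x)$. Where $\partial_iP\neq0$, the $i$-th equation determines $\zeta$. Eliminating $\zeta$ leaves a nondegenerate solution of

$$w_j\,\partial_iP-w_i\,\partial_jP=0\quad(j\neq i),\qquad x_l=s.$$

The first $m-1$ equations have degree at most $3n$, so Bézout's theorem allows at most $(3n)^{m-1}$ such solutions. Summing over $i$ and inserting into (3.4) proves the claim. ∎

We now pass to Hilbert space and study

$$E(r):=\{f(u):u\in S,\ \|\nabla f(u)\|\leq r\}.$$

**LEMMA 3.3.** *Assume (S1)–(S3). There are $r_0\in(0,\frac12]$ and $C$, depending only on the constants in the assumptions, such that for $0<r\leq r_0$ the set $E(r)$ is covered by $I(r)$ intervals of total length $\ell(r)$, where*

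$$
\begin{array}{lll}
I(r)\leq C, & \ell(r)\leq Cr^2 & \text{if } d=0,\\
I(r)\leq Cr^{-d/p}, & \ell(r)\leq Cr^{1-(d-1)/p} & \text{if } d\geq1,\\
I(r)\leq C|\log r|^d, & \ell(r)\leq Cr|\log r|^{d-1} & \text{if } d\geq1\text{ and (S4) holds.}
\end{array}
$$

*Proof. Step 1: localization.* Choose $\delta\in(0,\frac12)$ such that

$$\|\nabla^2f(u)-\nabla^2f(\bar u)\|\leq\kappa/4\qquad\text{for }\bar u\in S,\ \|u-\bar u\|\leq2\delta. \tag{3.5}$$

Under (S4), we require $\delta\leq\rho/4$ and (3.5) also for complex $u$, which Cauchy's estimates permit. Set $r_0=\min\{r_1,\kappa\delta/16,(\delta/4)^p\}$. For $u,w\in S$, inequality (2.3) implies

$$\|u-w\|\leq\kappa^{-1}\|\nabla f(u)-\nabla f(w)\|+\kappa^{-1/2}|B(u-w)|. \tag{3.6}$$

Partition the ball of radius $MR$ in $\mathbb R^D$ into boundedly many cells of diameter at most $\sqrt\kappa\,\delta/8$. Group the points $u\in S$ with $\|\nabla f(u)\|\leq r_0$ by the cell containing $Bu$. By (3.6), each group has diameter at most $\delta/4$. It suffices to treat one group, in which we fix a point $\bar u$.

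*Step 2: reduction.* Let $Z$ be the spectral subspace of $A=\nabla^2f(\bar u)$ for $(-\kappa,\kappa)$, with $m=\dim Z\leq d$, and let $Y=Z^\perp$. Both spaces are invariant under $A$, and $A_Y=A|_Y$ satisfies $\|A_Y^{-1}\|\leq1/\kappa$. For $z\in Z$ with $\|z\|<\delta$, consider

$$y\mapsto y-A_Y^{-1}\Pi_Y\nabla f(\bar u+z+y),\qquad y\in Y,\ \|y\|\leq\delta.$$

By (3.5), this map has Lipschitz constant $1/4$, and its values have norm at most $r_0/\kappa+\delta/2<\delta$. Let $y(z)$ be its fixed point. Then

$$\varphi(z):=f(\bar u+z+y(z))\quad\text{satisfies}\quad\nabla\varphi(z)=\Pi_Z\nabla f(\bar u+z+y(z)).$$

The $y$-derivative of $\Pi_Y\nabla f$ has an inverse of norm at most $2/\kappa$. Implicit differentiation therefore bounds $y(\cdot)$ and $\nabla\varphi$ in $C^{p-1,1}$, and hence $\varphi$ in $C^{p,1}$, in terms of our constants. Under (S4), the fixed-point iteration converges uniformly for complex $\|z\|<\delta$. Then $\varphi$ is holomorphic on this ball, with $|\varphi|\leq M$.

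Let $u=\bar u+z+y$ satisfy $\|u-\bar u\|\leq\delta/4$ and $\|\nabla f(u)\|\leq r$. By (3.5), $\frac34\kappa\|y-y(z)\|\leq r$. Since $\Pi_ZA$ vanishes on $Y$ and $\nabla f(\bar u+z+y(z))$ is orthogonal to $Y$, we obtain

$$\|z\|\leq\delta/4,\qquad\|\nabla\varphi(z)\|\leq2r,\qquad|f(u)-\varphi(z)|\leq Cr^2. \tag{3.7}$$

If $m=0$, all these values $f(u)$ lie in one interval of length $Cr^2$. From now on, let $m\geq1$.

*Step 3: approximation.* Put $h=r^{1/p}\le\delta/4$. Cover the ball $\|z\|\leq\delta/4$ by $Ch^{-m}$ balls of radius $h$ with centers in it. On each of them, the Taylor polynomial $P$ of degree $p$ satisfies $|\varphi-P|\leq Chr$ and $\|\nabla\varphi-\nabla P\|\leq Cr$. By (3.7) and Lemma 3.2, the corresponding values $f(u)$ lie in at most $C$ intervals of length $Chr$. Summing over the balls gives the second case.

Under (S4), we use a single Taylor polynomial $P$ at zero, of degree $n=\lceil2\log_2(1/r)\rceil$. The homogeneous part of degree $j$ of $\varphi$ is bounded by $M(\|z\|/\delta)^j$. Hence $|\varphi-P|\leq Mr^2$ for complex $\|z\|\leq\delta/2$, and $\|\nabla\varphi-\nabla P\|\leq Cr^2$ for $\|z\|\leq\delta/4$. Lemma 3.2 provides $Cn^m$ intervals of total length $Cn^{m-1}r$. After enlarging each by $Cr^2$, they contain all values $f(u)$ in question. Since $nr\leq C$, the third case follows. ∎

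**3.3. Global Convergence with a Mesh-Independent Bound.** The next lemma turns this estimate into a count of iterates.

**LEMMA 3.4.** *Assume (S1)–(S3), and let $a>0$ and $1\leq q\leq p$. Let $(u_k)\subset S$, with $g_k=\|\nabla f(u_k)\|$, satisfy*

$$f(u_k)-f(u_l)\geq a\min\{g_k,g_l\}^{1+1/q}\qquad\text{for }k<l. \tag{3.8}$$

*Then, for $0<\varepsilon\leq\frac12$, the number $N(\varepsilon):=\#\{k:g_k\geq\varepsilon\}$ satisfies*

$$
N(\varepsilon)\leq
\begin{cases}
C|\log\varepsilon| & \text{if }d=0,\\
C\varepsilon^{-1/q-(d-1)/p} & \text{if }d\geq1,\\
C\varepsilon^{-1/q}|\log\varepsilon|^{d-1} & \text{if }d\geq1\text{ and (S4) holds,}
\end{cases}
$$

*where $C$ depends only on the constants in the assumptions.*

*Proof.* The values $f(u_k)$ with $g_k>r_0$ lie in $[-M,M]$ and are at least $ar_0^{1+1/q}$ apart, so there are at most $C$ of them.

For $r\leq r_0$, the values with $r/2<g_k\leq r$ lie in $E(r)$ and are at least $a(r/2)^{1+1/q}$ apart. Their number is thus at most

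$$I(r)+\frac{\ell(r)}{a(r/2)^{1+1/q}}.$$

By Lemma 3.3, this is bounded in the three cases by $C$, by $Cr^{-1/q-(d-1)/p}$, and by $Cr^{-1/q}|\log r|^{d-1}$. We sum over all $r=2^{-j}r_0\geq\varepsilon$. ∎

We arrive at the main result.

**THEOREM 3.5.** *Assume (2.2), and let $V\subset X$ be a closed subspace. Consider a run in $V$ that satisfies (A1)–(A4) and whose curves lie in $K$. For $0<\varepsilon\leq\frac12$, let $N(\varepsilon)$ be the number of indices with $\|\mathcal L'(u_k,\xi)\|_{V^*}\geq\varepsilon$.*

*(i) There are $C$ and an integer $d\geq1$ such that*

$$N(\varepsilon)\leq C\,\varepsilon^{-1}|\log\varepsilon|^{d-1}\qquad\text{if }\omega\text{ is analytic in }\Omega_M, \tag{3.9}$$

$$N(\varepsilon)\leq C\,\varepsilon^{-1-(d-1)/p}\qquad\text{if }\omega\in C^{p+1}(\Omega_M),\ p\geq2. \tag{3.10}$$

*The integer $d$ depends only on $\omega,\mathcal M,\alpha_1,\alpha_2,\nu,K$, and $R_0$. The constant $C$ depends in addition on $p$, $\eta$, and the constants in (A1)–(A4). Neither depends on $V$ or on the run.*

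*(ii) Fix $\xi,\hat y$, and $u_{ref}$, and let $V_j$ and the maximal nullity $d_0$ be as in Lemma 2.2(ii). For $V=V_j$ and all large $j$, the bounds hold with $d=d_0$ if $d_0\geq1$, and $N(\varepsilon)\leq C|\log\varepsilon|$ if $d_0=0$. Here $C$ is independent of $j$ and of the run.*

*Proof.* By Lemma 3.1, $\mathcal L$ is nonincreasing along the run. Lemma 2.1 thus gives $u_k\in S\cap V$. For $k<l$, (3.3) yields

$$\mathcal L(u_k)-\mathcal L(u_l)\geq\mathcal L(u_k)-\mathcal L(u_{k+1})\geq a_0(\Gamma\Theta)^{-2}g_k^2,$$

which implies (3.8) with $q=1$. We apply Lemma 3.4 to $\mathcal L|_V$. Its assumptions hold with uniform constants by Lemma 2.1 and the corresponding part of Lemma 2.2. ∎

For $V=X$, the conclusion of [19, Theorem 3.3] is that $N(\varepsilon)$ is finite, and its proof gives $\sum_kg_k^2<\infty$. Since $\omega\in C^\infty(\Omega_M)$ in that setting, (3.10) and a dyadic summation now give

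$$\sum_kg_k^s\leq C_s\qquad\text{for every }s>1,$$

uniformly in $V$. Note that $N(\varepsilon)$ also counts iterates after the tolerance is first met, such as those of a later escape from a saddle point. Our one additional hypothesis is that the curves stay in $K$, whereas the proof in [19] assumes that they stay in $\overline\Omega_M$.

**Convergence of the Iterates.** The same reduction makes the classical argument of [17, 1] applicable. We record the outcome for completeness.

**COROLLARY 3.6.** *If $\omega$ is analytic, every infinite run in Theorem 3.5 has finite length and converges in $H^2$ to a stationary point of $\mathcal L|_V$.*

*Proof.* Let $f=\mathcal L|_V$. Since $g_k\to0$, (3.6) shows that any subsequence along which $Bu_k$ converges has a stationary limit $\bar u\in S$. Perform Step 2 of Lemma 3.3 at $\bar u$. Łojasiewicz's inequality states that $|\varphi(z)-\varphi(0)|^\theta\leq C\|\nabla\varphi(z)\|$ near zero, for some $\theta\in[\frac12,1)$. By (3.7), $|f(u)-f(\bar u)|^\theta\leq C\|\nabla f(u)\|$ in a ball around $\bar u$.

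Put $e_k=f(u_k)-f(\bar u)$, which decreases to zero. If some $e_k$ vanishes, the run is constant from then on. Otherwise, concavity and (3.3) give $\|\delta u_k\|\leq C(e_k^{1-\theta}-e_{k+1}^{1-\theta})$ whenever $u_k$ lies in the ball. Summing from an iterate close enough to $\bar u$ shows that the run stays in the ball and has finite length. ∎

## 4. A Faster Hessian Modification.

Condition (A1) limits each step to a multiple of the computed derivative. The cubic shift of Nesterov and Polyak [15] permits longer steps, at the price of tighter quadrature tolerances. Lemma 3.4 also improves the known order $\varepsilon^{-3/2}$ of this method.

**COROLLARY 4.1.** *Assume (2.2). Let $(u_k)\subset S\cap V$ be generated by full steps (3.1), where $\Lambda_k=\Lambda\|\delta u_k\|$ and $H_k$ is positive semidefinite on $V$. Suppose that, on $V$,*

$$\|\mathcal L_Q'(u_k)-\mathcal L'(u_k)\|\leq\Theta\|\delta u_k\|^2,\qquad\|\mathcal L_Q''(u_k)-\mathcal L''(u_k)\|\leq\Theta\|\delta u_k\|,$$

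*and that $\Lambda>3\Theta+M/3$. Then the conclusions of Theorem 3.5 hold with the factor $\varepsilon^{-1}$ replaced by $\varepsilon^{-1/2}$, and with $C$ depending on $\Lambda$ and $\Theta$.*

*Proof.* By (3.1),

$$\mathcal L_Q'(u_k)\delta u_k+\tfrac12\mathcal L_Q''(u_k)(\delta u_k,\delta u_k)=-\tfrac12H_k(\delta u_k,\delta u_k)-\tfrac\Lambda2\|\delta u_k\|^3.$$

Taylor's formula and (S1) therefore give

$$\mathcal L(u_k)-\mathcal L(u_{k+1})\geq\Big(\frac\Lambda2-\frac{3\Theta}2-\frac M6\Big)\|\delta u_k\|^3,\qquad g_{k+1}\leq\Big(\Lambda+2\Theta+\frac M2\Big)\|\delta u_k\|^2 .$$

Hence, for some $a>0$ and all $k<l$, we have $\mathcal L(u_k)-\mathcal L(u_l)\geq\mathcal L(u_{l-1})-\mathcal L(u_l)\geq ag_l^{3/2}$. We apply Lemma 3.4 with $q=2$. ∎

## 5. Worst-Case Examples.

We show that our bounds cannot be improved for the class of functionals described by (S1)–(S4). The examples are not claimed to arise from an electrode configuration.

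**5.1. Analytic Functionals.** The first example is a single least-squares functional. On its Galerkin spaces, every method with sufficient decrease is slow. The valley is built from nested Chebyshev polynomials, a device known from Nesterov's Chebyshev–Rosenbrock function [12] and from the long gradient trajectories in [9].

**PROPOSITION 5.1.** *For every $d\geq1$, there are a pair $(f,S)$ in $\mathbb R^d\times\ell^2$ satisfying (S1)–(S4) with $D=d_0=d$, nested finite-dimensional spaces $V_n$ with dense union, starting points $u_0^n\in V_n$, and tolerances $\varepsilon_n\to0$ with the following property.*

*Given $a>0$ and $q\geq1$, there is $c>0$ such that, for large $n$, every sequence in $V_n$ that starts at $u_0^n$ and obeys*

$$f(u_{k+1})\leq f(u_k)-a\|u_{k+1}-u_k\|^{q+1} \tag{5.1}$$

*satisfies $u_k\in S$ and $\|f'(u_k)\|_{V_n^*}\geq\varepsilon_n$ for all $k<c\,\varepsilon_n^{-1/q}|\log\varepsilon_n|^{d-1}$.*

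*Proof. Step 1: the functional.* Let $n$ range over the powers of two, let $T_n$ be the Chebyshev polynomial of degree $n$, and define

$$w_n(z)=\big(1+z_1,\ 2^n(z_2-T_n(z_1)),\ \dots,\ 2^n(z_d-T_n(z_{d-1}))\big).$$

Let $S$ be the closed ball of radius $R=d+1$. There is $c_0\geq2$ such that $|w_n|\leq c_0^n$ on the complex polydisc $|z_i|<R+2$. Put $\vartheta=1/(2c_0^2)$, and arrange the blocks $\vartheta^nw_n(z)$ into a sequence $b(z)\in\ell^2$. Then $b$ is holomorphic on the polydisc with $\|b\|\leq1$, so $\|b'(z)\|\leq1$ for $|z_i|<R+1$. For real $z$ in the polydisc, set

$$f(z,y)=\|y-b(z)\|^2.$$

Properties (S1) and (S4) follow from the bound on $b$. On $S$,

$$f''(v,v)=2\|v_y-b'v_z\|^2-2\langle y-b,b''(v_z,v_z)\rangle\geq\|v\|^2-C|v_z|^2,$$

which gives (S2) and (S3) with $D=d$. The stationary points form the graph of $b$, and their nullity is $d$.

Let $V_n$ consist of the pairs $(z,y)$ whose $y$-blocks of index $\geq n$ vanish, and let $b^{<n}$ be the corresponding truncation of $b$. With $\tau_n=\vartheta^{2n}$, we have on $V_n$

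$$f(z,y)=\|y-b^{<n}(z)\|^2+\tau_n\big(|w_n(z)|^2+e_n(z)\big). \tag{5.2}$$

Here $e_n\geq0$ collects the blocks of index $\geq2n$. Its holomorphic extension is bounded by $2\tau_n^{-1}(\vartheta c_0)^{4n}=2\cdot4^{-n}$. Thus $\nabla e_n=O(4^{-n})$ for $|z_i|\leq2$.

Define $u_0^n$ by $z_i=T_{n^{i-1}}(1/2)$ and $y=b^{<n}(z)$. Since $T_n\circ T_j=T_{nj}$, we have $|w_n|^2=9/4$ there, so $f(u_0^n)\leq3\tau_n$ for large $n$.

*Step 2: the derivative.* Put $m=n^{d-1}$, and let $N$ be the first index at which $z_1<-1/2$, with $N=\infty$ if there is none. For $k<N$, (5.1) and (5.2) give

$$-\tfrac12\leq z_1\leq\tfrac34,\qquad|z_{i+1}-T_n(z_i)|\leq2^{1-n},\qquad\|y-b^{<n}(z)\|^2\leq3\tau_n.$$

Define $t\in\mathbb R^d$ by $t_1=1$ and $t_{i+1}=T_n'(z_i)t_i$. For $|x|\leq1+n^{-2}$ we have $|T_n(x)|\leq3$, so Markov's inequality gives $|T_n'|\leq3n^2$ and $|T_n''|\leq3n^4$ there. Induction on $i$ yields, for large $n$,

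$$|z_i-T_{n^{i-1}}(z_1)|+|t_i-T_{n^{i-1}}'(z_1)|\leq n^{C}2^{-n}. \tag{5.3}$$

In particular, $u_k\in S$. Since $|T_j'(x)|\leq j/\sqrt{1-x^2}$, we also have $|t|\leq2\sqrt d\,m$.

The direction $v=(t,(b^{<n})'(z)t)$ lies in $V_n$ and has norm at most $2|t|$. Along it, the first term of (5.2) and all differences $z_{i+1}-T_n(z_i)$ have derivative zero. Hence

$$f'(u_k)v=\tau_n\big(2(1+z_1)+\nabla e_n\cdot t\big)\geq\tau_n/2,$$

and so $\|f'(u_k)\|_{V_n^*}\geq\varepsilon_n:=\tau_n/(8\sqrt d\,m)$ for all $k<N$.

*Step 3: the length.* We may assume $N<\infty$. Put $s_k=\|u_{k+1}-u_k\|$. By (5.1), $\sum_ks_k^{q+1}\leq3\tau_n/a$, so all steps are exponentially small in $n$. We claim that $\sum_{k<N}s_k\geq m/4$. For $d=1$, this is clear.

For $d\geq2$, the polynomial $T_m$ takes the values $\pm1$ alternately at no fewer than $m/3-1$ points of $[-\frac12,\frac12]$. For each such point $x$, take the iterate just before $z_1$ first drops below $x$. By (5.3), it has $z_d=T_m(x)+o(1)$, uniformly in $x$. These iterates occur in the order of decreasing $x$, and consecutive ones are at distance at least one. This proves the claim for large $n$.

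Hölder's inequality now gives

$$(m/4)^{q+1}\leq N^q\cdot3\tau_n/a=24\sqrt d\,a^{-1}N^qm\,\varepsilon_n.$$

Thus $N\geq c\,n^{d-1}\varepsilon_n^{-1/q}$. Finally, $|\log\varepsilon_n|\leq Cn$. ∎

By Lemma 3.1, every run obeys (5.1) with $q=1$, and the method of Section 4 does so with $q=2$. In the analytic case, both the power of $\varepsilon$ and the power of the logarithm are therefore optimal.

The undiscretized functional in this example satisfies $\|\nabla f\|^2\geq4f$, so its values decrease linearly along every run. Yet for $d\geq2$ the lengths of the discrete runs grow like $n^{d-1}$ at least. In this class, the finite-length conclusion of the Łojasiewicz approach thus has no mesh-independent version.

**5.2. Functionals of Finite Smoothness.** For $p<d$, (3.10) does not improve on $\varepsilon^{-2}$. For $d=1$, it is sharp by Proposition 5.1. The remaining cases follow from a construction in the spirit of Whitney's example [22].

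**PROPOSITION 5.2.** *Let $p\geq d\geq2$. For arbitrarily small $\varepsilon$, there are $f\in C^{p,1}(\mathbb R^d)$ and a run with exact values and gradients, and suitable forms $H_k$, such that $N(\varepsilon)\geq\frac12\varepsilon^{-1-(d-1)/p}$. The run stays in a fixed ball $S$, and the constants in (S1)–(S3) and (A1)–(A4) do not depend on $\varepsilon$.*

*Proof. Step 1: a long path.* The discrete Hilbert curve visits each node of $\{0,\dots,2^m-1\}^d$ once, by unit steps, and traverses every dyadic subcube without interruption. Stretch each axis so that the gap between $i-1$ and $i$ has length $\Delta_v=\lceil2^{vd/(p+1)}\rceil$, where $2^v$ is the largest power of two dividing $i$.

This produces a simple path $x_0,\dots,x_n$ of unit steps in $\mathbb Z^d$, with $n\geq2^{md}-1$. Since $d<p+1$, it lies in a cube of side at most $\sum_v2^{m-v}\Delta_v\leq C2^m$. We claim that

$$|i-j|\leq C|x_i-x_j|^{p+1}. \tag{5.4}$$

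Suppose first that $x_i\neq x_j$ are images of nodes whose smallest common dyadic cube has side $2^{v+1}$. Then $|x_i-x_j|\geq\Delta_v$. The part of the path in this cube has length at most

$$\sum_{w\leq v}2^{(v+1-w)d}\Delta_w\leq C2^{vd}\leq C\Delta_v^{p+1}.$$

In general, slide $x_i$ along its stretched edge towards the corresponding coordinate of $x_j$, until it reaches that coordinate or a node. Then do the same with $x_j$. This does not increase their distance, and it changes each index by at most the original distance.

Now either both points are nodes, or they lie opposite each other on parallel edges across the same gap. In the second case, sliding them together preserves their distance and changes $i-j$ affinely. So $|i-j|$ is largest at an end of the gap, where both are nodes. This proves (5.4).

*Step 2: the function.* Let $l_i$ be affine, with $l_i(x_j)=j$ for $|j-i|\leq1$ and $|\nabla l_i|\leq\sqrt2$. Choose $\chi\in C_c^\infty((-\frac34,\frac34)^d)$ whose integer translates sum to one, and put $F=\sum_i\chi(\cdot-x_i)\,l_i$. Within distance $1/4$ of the segment $[x_i,x_{i+1}]$,

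$$F=l_i+\chi(\cdot-x_{i+1})(l_{i+1}-l_i).$$

Hence $F$ equals the arc length on the path, and its derivatives of orders $1,\dots,p+1$ are bounded on these neighborhoods independently of $m$.

Let $P_y$ be the Taylor polynomial of degree $p$ of $F$ at $y$. For $x,y$ on the path and $|\alpha|\leq p$,

$$|\partial^\alpha(F-P_y)(x)|\leq C|x-y|^{p+1-|\alpha|}. \tag{5.5}$$

This follows from Taylor's theorem if $|x-y|<1/4$, and from (5.4) and the derivative bounds otherwise.

Put $h=2^{-m}$. On the path scaled by $h$, the function $-h^{p+1}F(\cdot/h)$ satisfies (5.5) with the same constant, and its $p$-jet is uniformly bounded. By Whitney's extension theorem [20, Chapter VI, Theorem 4], such a jet extends to some $f\in C^{p,1}(\mathbb R^d)$ whose norm depends only on these bounds, $p$, and $d$. This gives (S1). Properties (S2) and (S3) hold with $B$ a multiple of the identity.

*Step 3: the run.* Let $\varepsilon=h^p$. On each edge of the scaled path, with unit direction $e$, we have $\nabla f\cdot e=-\varepsilon$ and $\varepsilon\leq|\nabla f|\leq C\varepsilon$. Start at the beginning of the path and choose

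$$H_k=\varepsilon^{-2}\nabla f(u_k)\nabla f(u_k)^T+I-ee^T.$$

Then $\delta u_k=\varepsilon e$ solves (3.1). Since $h/\varepsilon$ is an integer, the full step stays on the current edge. It decreases $f$ by $\varepsilon^2$ and is accepted. Conditions (A1)–(A4) hold with $\gamma=\Theta=\sigma=1$ and uniform $\Gamma,L$. Traversing the path takes $nh/\varepsilon\geq\frac12\varepsilon^{-1-(d-1)/p}$ steps. ∎

## 6. Conclusion.

As long as its curves stay in a compact part of the muscle, the Newton line-search of [19] reaches the tolerance $\varepsilon$ in $O(\varepsilon^{-s})$ steps for every $s>1$, uniformly over all discretizations of the curve. For analytic impulse responses, the order is $\varepsilon^{-1}|\log\varepsilon|^{d-1}$. On fine meshes, $d$ can be taken as the largest nullity of the Hessian at a stationary point, and the count is logarithmic if all stationary points are nondegenerate.

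Our constants depend on the regularization weights and on the bound for the penalty parameter, and they may be large. Controlling this dependence would be needed to bound the cost of the outer augmented Lagrangian loop. We also leave open whether a physical electrode configuration can attain the worst case.
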